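# Tight Bounds on Finding Options Shared by Deterministic Planning Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Jinnai et al. (2019) gave approximation algorithms for choosing point options that speed up value iteration on one deterministic task. We determine how far these guarantees extend to $m$ tasks that share $n$ states and one option set. We consider deterministic goal-directed tasks, with value iteration started at zero and run to a precision that separates optimal plans from all others.

For minimizing the number of options, treating the tasks separately gives ratio $m(1+\ln n)$. For every fixed $m$ and $\delta>0$, ratio $(1-\delta)m\ln n$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for navigation in an undirected graph. For minimizing planning time with $k$ options, we give an $O(m+\log^*k)$-approximation. We prove a matching $\Omega(m+\log^*n)$ lower bound for $m\le 2^{\log^{1-\sigma}n}$ and any fixed $\sigma>0$, unless NP has randomized quasi-polynomial-time algorithms.

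## 1 Introduction

Options (Sutton et al., 1999) let a planner propagate value across many steps in one backup. Jinnai et al. (2019) turned their selection into two optimization problems. MOMI asks for the fewest point options that make value iteration (VI) converge within $\ell$ passes. MIMO asks for the $k$ point options that minimize the number of passes. For one deterministic task, they gave algorithms with ratios $O(\log n)$ and $O(\log^*k)$.

As they observe, these algorithms cost more than solving the task. Options repay that cost when they are reused, so one wants a single option set that serves many tasks. Jinnai et al. defined this multi-task problem and noted that it inherits the single-task hardness. They gave no algorithm for it and no bound in terms of the number of tasks.

The simplest approach builds separate options for each task. It can waste a factor of $m$, because one option through a doorway may help every task at once. One might expect an efficient algorithm to recover some of this factor. For example, if each plan could use only one option, then meeting the same pass limit in all tasks would be a set-cover problem, with ratio $O(\log(mn))$.

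We show that, in the worst case, essentially none of the factor can be recovered. All four results below concern deterministic tasks that are *separated*, meaning that optimal actions lead to the goal and the precision distinguishes optimal plans from all others (Definition 1).

1. For fixed $m$, multi-task MOMI is hard to approximate within $(1-\delta)m\ln n$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
2. It has an $m(1+\ln n)$-approximation.
3. For $m\le2^{\log^{1-\sigma}n}$, multi-task MIMO is $\Omega(m+\log^*n)$-hard to approximate unless NP has randomized quasi-polynomial-time algorithms.
4. It has an $O(m+\log^*k)$-approximation.

The number of tasks therefore multiplies the single-task ratio for MOMI and adds to it for MIMO. Both algorithms build every option for just one task.

## 2 Background

### 2.1 Tasks and Planning

An environment is a directed multigraph on $n\ge2$ states whose arcs are deterministic actions. Task $i\in[m]$ specifies nonnegative arc rewards and a goal $g_i$, which is absorbing with reward zero in that task. The discount is $\gamma\in(0,1]$, and the optimal values $V_i^*$ are finite. In task $i$, we cut every walk at its first arrival in $g_i$. An arc out of a non-goal state is *optimal* if it attains the maximum in the Bellman equation.

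> **Definition 1** (Separated task). A task is $\epsilon$-separated if its optimal arcs contain no cycle and, for every non-goal state $s$, each walk from $s$ other than a path of optimal arcs to the goal has return at most $V^*(s)-\epsilon$.

Any task with acyclic optimal arcs and positive values outside the goal is separated for all small enough $\epsilon$. Indeed, the first wrong action or premature stop must occur within $n$ steps.

In a *navigation task*, the environment is a connected undirected graph, $\gamma=1/2$, and the only reward is 1 for entering the goal. If all distances to the goal are at most $d$, the task is $2^{-d}$-separated.

### 2.2 Options and Value Iteration

A *point option* has one initiation state, one termination state, and a possibly randomized policy. It runs until it terminates or the current goal absorbs it. Its backup is its expected discounted reward plus the expected discounted value of the state where it stops. The *goal option* of task $i$ at $x$ follows optimal arcs from $x$ to $g_i$.

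VI starts from $V_0=0$. In each pass it takes, at every state, the best backup among actions and options. For an option set $\mathcal O$, let $L_i(\mathcal O)$ be the number of passes until every state has error less than $\epsilon$ in task $i$. Given task probabilities $\mu_i$, put
$$\bar L(\mathcal O)=\sum_i\mu_iL_i(\mathcal O).$$

Let $d_i(s,x)$ be the fewest arcs on a path of optimal arcs from $s$ to $x$, and let $d_i(s,X)=\min_{x\in X}d_i(s,x)$. Define
$$\lambda_i(X)=\max_s\ \min\{d_i(s,g_i),\,1+d_i(s,X)\}.$$

**Lemma 1.** *Let task $i$ be $\epsilon$-separated.*

1. *If every option in $\mathcal O$ starts in $X$, then $L_i(\mathcal O)\ge\lambda_i(X)$.*
2. *If $\mathcal O$ contains the goal options of task $i$ at all states of $X$, then $L_i(\mathcal O)\le\lambda_i(X)$.*

*Proof.* Backups are monotone and rewards are nonnegative. So the iterates increase with time and with the option set, and they never exceed $V_i^*$. No option at $x$ backs up more than $V_i^*(x)$, and the goal option backs up exactly this value. It therefore suffices to show $L_i=\lambda_i(X)$ when $\mathcal O$ consists of the goal options at $X$.

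In that case, $V_t(s)$ is the best return from at most $t$ arcs, or from fewer than $t$ arcs followed by a goal option. By separation, its error is below $\epsilon$ exactly when one of these walks is an optimal path to the goal. ∎

## 3 Complexity Results

We study the multi-task problems of Jinnai et al. (2019), with all point options available and all tasks $\epsilon$-separated.

> **Definition 2** ($\mathrm{MOMI}_{multi}$). **Given** the tasks, their probabilities, $\epsilon$, and $\ell$, **return** a smallest set $\mathcal O$ of point options with $\bar L(\mathcal O)\le\ell$.

> **Definition 3** ($\mathrm{MIMO}_{multi}$). **Given** the tasks, their probabilities, $\epsilon$, and $k\ge1$, **return** a set $\mathcal O$ of at most $k$ point options minimizing $\bar L(\mathcal O)$.

Call $m(n)$ *admissible* if it is polynomial-time computable and $1\le m(n)\le2^{\log^{1-\sigma}n}$ for some fixed $\sigma\in(0,1)$. Write BPQP for $\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$.

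**Theorem 1.** *The following hold for equally likely navigation tasks with $\ell=4$ and $\epsilon=2^{-6}(4m)^{-4}$.*

1. *For every fixed $m\ge1$ and $\delta>0$, $\mathrm{MOMI}_{multi}$ has no polynomial-time $(1-\delta)m\ln n$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *For every admissible $m(n)$, it is $\Omega(m\log n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{BPQP}$.*

**Theorem 2.** *For every admissible $m(n)$, $\mathrm{MIMO}_{multi}$ is $\Omega(m+\log^*n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{BPQP}$. This holds for equally likely separated tasks on an acyclic environment with a common goal.*

The proofs are in the appendix. Both reductions encode a bipartite constraint graph in which each left vertex has one constraint per task. A label at a vertex corresponds to an option, and two compatible options give a short plan for the task of their constraint.

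A consistent labeling lets each left option serve nearly all $m$ tasks. In the unsatisfiable case, $q$ options serve only about $q$ constraints (or $O(q)$ when $m$ grows). Options built for single tasks already achieve this.

For Theorem 1, we replace each set of a set-cover instance by a copy of this construction, so that the two gaps multiply. For Theorem 2, we stack $\Theta(m)$ copies. A plan that finds no shortcut must then cross them all.

### 3.1 Why Separation Is Needed

Without separation, MIMO has no useful guarantee even for one task.

**Proposition 1.** *For every $\delta>0$, single-task MIMO on acyclic deterministic MDPs that need not be separated is NP-hard to approximate within $n^{1-\delta}$.*

*Proof.* Take a set-cover instance with budget $k$ and $\nu$ sets and elements in total, in which every element lies in some set. Give each set and each element its own path of $M$ states leading to the goal. The last arc pays 2 on a set path and 4 on an element path. From each state on the path of element $u$, add an arc to the head of the path of each set containing $u$. All other rewards are zero. Take $\gamma=1$ and $\epsilon=3$.

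States on set paths have value 2, so they are converged from the start. States on element paths have value 4. Goal options at the heads of a cover bring their error to at most 2 in two passes.

If no $k$ sets form a cover, then any $k$ options miss both the path of some element and the paths of all its sets. The head of that element's path keeps error 4 for $M-1$ passes. Taking $M=\lceil\nu^{1/\delta}\rceil$ gives a gap of $M/2>n^{1-\delta}$ for large $\nu$. ∎

Here the $\epsilon$-distance of Jinnai et al. violates the triangle inequality. Unless $\mathrm P=\mathrm{NP}$, their $O(\log^*k)$ guarantee thus needs an additional hypothesis. Separation is sufficient, by Lemma 1.

## 4 Approximation Algorithms

We now match both lower bounds using only goal options.

### 4.1 Multi-task MOMI

The algorithm applies the set-cover method of Jinnai et al. to each task.

1. For each task $i$ and each $t\in[n]$, greedily find a set $X_{i,t}$ with $\lambda_i(X_{i,t})\le t$. The elements to cover are the states with $d_i(s,g_i)>t$, and $x$ covers $s$ when $d_i(s,x)\le t-1$.
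2. For $b=0,\dots,n$, let $t_i(b)$ be the least $t$ with $|X_{i,t}|\le b$.
3. Take the least $b$ with $\sum_i\mu_it_i(b)\le\ell$. For each task $i$, return its goal options at $X_{i,t_i(b)}$.

**Theorem 3.** *On feasible instances with separated tasks, this is a polynomial-time $m(1+\ln n)$-approximation for $\mathrm{MOMI}_{multi}$.*

*Proof.* The output is feasible by Lemma 1(2). Let $\mathcal O^*$ be optimal. By Lemma 1(1), its initiation states solve the covering instance of task $i$ with $t=L_i(\mathcal O^*)$. The greedy solution to that instance has size at most $(1+\ln n)|\mathcal O^*|$ (Chvátal, 1979). The chosen $b$ is therefore at most this quantity, and we return at most $mb$ options. ∎

### 4.2 Multi-task MIMO

Each task now receives at most $k/m$ options. Fix a task and drop its index. Put $\rho(X)=\max_s d(s,X\cup\{g\})$, so that $\rho(X)\le\lambda(X)\le\rho(X)+1$.

1. Run the $O(\log^*k)$-approximation for asymmetric $k$-center (Archer, 2001), with $k+1$ centers and distance $\min\{d,n\}$. Call the result $X_0$.
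2. Guess $\ell=\min_{|X|\le k}\lambda(X)\in[n]$.
3. For $j=1,\dots,J=\lceil\log_2(3m)\rceil$, greedily choose $X_j$ so that $d(x,X_j\cup\{g\})\le2^{j+1}\ell$ for all $x\in X_{j-1}$.
4. Among the guesses with $|X_J|\le k/m$, take one minimizing $\lambda(X_J)$. Return the goal options at $X_J$.

**Theorem 4.** *On separated tasks, the algorithm runs in polynomial time and returns a set $\mathcal O$ of at most $k$ options. For every set $\mathcal O^*$ of at most $k$ point options and every task $i$,*
$$L_i(\mathcal O)\le O(m+\log^*k)\,L_i(\mathcal O^*).$$

*Proof.* Consider the correct guess $\ell$. By Lemma 1, $\ell\le L_i(\mathcal O^*)$.

We first show that, for every integer $p\ge1$, some set of at most $k/p$ states has $\rho\le2p\ell$. Let $X^*\not\ni g$ attain $\ell$. From each $x\in X^*$, take one optimal arc and then at most $\ell$ more to reach $X^*\cup\{g\}$. Call the state reached the parent of $x$.

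Optimal arcs are acyclic, so this defines a tree rooted at $g$. Each tree edge spans at most $2\ell$ arcs. Some residue class of depths modulo $p$ contains at most $k/p$ states of $X^*$. Every tree node reaches this class or $g$ within $p-1$ tree edges, which proves the claim.

Next, suppose that $N$ elements can be covered by at most $b$ sets, where $b>0$ is real. When $u$ elements remain, greedy covers at least $\max\{1,u/b\}$ of them. If $N\le6b$, the number of sets it uses is therefore at most
$$\int_0^{6b}\min\{1,b/u\}\,du=b(1+\ln6)\le3b.$$

We have $|X_0|\le3k$. Applying the two observations with $p=2^j$ and $b=k/2^j$ gives $|X_j|\le3k/2^j$ by induction. In particular, $|X_J|\le k/m$. The triangle inequality gives
$$\rho(X_J)\le\rho(X_0)+\sum_{j=1}^J2^{j+1}\ell\le O(1+\log^*k)\,\ell+24m\ell.$$
Lemma 1(2) completes the proof. ∎

## 5 Related Work

The closest work is Jinnai et al. (2019). For deterministic tasks with all point options available, they proved $\Omega(\log n)$-hardness for MOMI and NP-hardness for MIMO. Their stronger lower bounds require stochastic transitions or a restricted menu of options. Ivanov et al. (2025) gave a bicriteria algorithm for a different multi-goal objective, based on average distances between pairs of states.

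Point options in a deterministic environment resemble the edges of a hopset. Bodwin and Hoppenworth (2023) proved extremal lower bounds for exact hopsets. Dinitz et al. (2025) studied the optimization problem, giving polynomial approximation ratios and $2^{\log^{1-\delta}n}$-hardness in directed graphs. We know of no earlier tight bound in terms of the number of goals.

Our proofs use several existing ideas. Encoding labels as options follows Jinnai et al., who reduce from the Min-Rep problem of Kortsarz (2001). Reducing the degree of a constraint graph by sampling goes back to Trevisan (2001) and Laekhanukit (2014). Lemma 3 adapts the sharper analysis of Lee and Manurangsi (2024) to sets of labels. The leading constant in Theorem 1 relies on the PCP of Minzer and Zheng (2024). The repeated covering in Section 4.2 follows Panigrahy and Vishwanathan (1998).

## 6 Conclusions

For separated deterministic tasks, and under the stated complexity assumptions, efficient algorithms have essentially no better worst-case guarantee than those that build options one task at a time. For fixed $m$, the threshold for minimizing the number of options is $m\ln n$. For admissible $m$, the best ratio for minimizing planning time is $\Theta(m+\log^*n)$.

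The $\Omega(m)$ construction for MIMO varies the rewards between tasks. We do not know whether that bound holds for navigation tasks, or whether our reductions can be made deterministic.

## A Appendix: Inapproximability

> **Definition 4** (Projection game). A game consists of a bipartite multigraph $(A,B,E)$, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge. A set $Z$ of (vertex, label) pairs *covers* an edge $e$ from $v\in A$ to $w\in B$ if it contains both $(v,a)$ and $(w,\pi_e(a))$ for some $a$. The *value* is the largest fraction of edges covered using one label per vertex.

We use four published reductions from a 3SAT formula of length $N$. In each, the first alternative holds if the formula is satisfiable, and the second holds otherwise.

**Fact A** (Minzer and Zheng, 2024, Theorem 1.3). For all fixed $c\in(0,1)$ and $\eta>0$, there are arbitrarily large constants $R$ with a polynomial-time reduction to games of value at least $1-\eta$ or at most $R^{-c}$.

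**Fact B** (the PCP theorem and Raz, 1998). There is a constant $c_0\in(0,1)$ such that, for every $t$, one can construct in time $N^{O(t)}$ a game with $R=7^t$ whose value is 1 or at most $R^{-c_0}$.

**Fact C** (Feige, 1998; Moshkovitz, 2015; Dinur and Steurer, 2014). For fixed $\zeta>0$, one can construct in polynomial time an integer $\kappa$ and a set system $(U,\mathcal F)$ with $\nu=|U|+|\mathcal F|\ge N$. Its minimum cover has size at most $\kappa$ or at least $(1-\zeta)\kappa\ln\nu$.

**Fact D** (Chuzhoy et al., 2005, with arcs reversed). In time $N^{O(\log\log N)}$, one can construct an integer $\kappa$ and a layered acyclic digraph with a single sink. The least radius $\max_s\mathrm{dist}(s,X)$ over sets $X$ of $\kappa$ vertices is at most 1 or at least $\log^*N-O(1)$.

### A.1 Replacing Options by Walks

An option might try to serve several tasks by randomizing. At a fine enough precision, this does not help.

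**Lemma 2.** *Let the tasks be $\epsilon_0$-separated, let $T\ge1$ be an integer, and set $\epsilon=\epsilon_0(mT)^{-T}$. For any option set $\mathcal O$, one can choose one walk per option with the following property. Whenever $L_i(\mathcal O)\le T$, every state has an optimal path to $g_i$ made of at most $L_i(\mathcal O)$ pieces. Each piece is a single arc or a chosen walk, cut at $g_i$.*

*Proof.* Let $\Delta_{i,t}\ge0$ be the error after $t$ passes in task $i$. Run an option from its initiation state $s$, ignoring absorption, to obtain a random walk $\omega$.

In task $i$, let the cut walk have return $G$, length $j$, and endpoint $s'$. Its backup error at pass $t$ is
$$\big[V_i^*(s)-G-\gamma^jV_i^*(s')\big]+\gamma^j\Delta_{i,t-1}(s').$$
For an infinite walk, omit the terms involving $s'$. Both summands are nonnegative, and the mean of their sum is the option's backup error.

There are $mT$ such random errors, one for each $i\le m$ and $t\le T$. Those with mean zero vanish almost surely. Dividing the others by their means and summing gives a variable with mean at most $mT$. Hence some $\omega$ has every error at most $mT$ times its mean. Choose such a walk for each option.

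Let $\Delta'_{i,t}$ be the error of VI with the chosen walks in place of the options. Because both summands above are nonnegative, induction on $t$ gives $\Delta'_{i,t}\le(mT)^t\Delta_{i,t}$. At $t=L_i(\mathcal O)$, this is less than $\epsilon_0$. The corresponding value is the return of a walk of at most $t$ pieces. By separation, that walk is an optimal path to $g_i$. ∎

### A.2 Sparse Games

**Lemma 3.** *Let $m,D\ge1$ be integers and $c,\theta\in(0,1]$. Put $\Lambda=\lceil40mD/\theta\rceil$, and suppose $R\ge(500\Lambda^2)^{2/(c\theta)}$. From a game $G_0$ with $R$ labels, one can sample a game $G=(A,B,E)$ in time polynomial in $|G_0|$, $m$ and $D$. Every left degree of $G$ is $m$, and $|B|=|A|/D$. Moreover:*

1. *If $G_0$ has value at least $1-\eta$, then with probability at least $0.9$, $G$ has value at least $1-10\eta$.*
2. *If $G_0$ has value at most $R^{-c}$, then with probability at least $0.9$, every $Z$ covers at most $|Z|/c+\theta|E|$ edges of $G$.*

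*Proof.* Make $D\deg(x)$ copies of each left vertex $x$ and $\deg(y)$ copies of each right vertex $y$. Each copy of $x$ draws $m$ edges independently. For each, it chooses a uniform edge $(x,y)$ of $G_0$ and a uniform copy of $y$, and keeps the constraint of $(x,y)$.

A uniformly chosen edge of $G$ is then distributed as a uniform edge of $G_0$ with independent uniform copies of its endpoints. Part 1 follows by copying a labeling and applying Markov's inequality.

For part 2, call an edge *heavy* if its right endpoint has degree greater than $\Lambda$. Every right vertex has expected degree $mD$. By independence and Markov's inequality, an edge is heavy with probability at most $mD/\Lambda\le\theta/40$. So with probability at least $0.95$, at most $\theta|E|/2$ edges are heavy.

Suppose this event holds and some $Z$ violates part 2. Keep only the two pairs witnessing each covered edge that is not heavy. The resulting set $Z'$ has at most $\Lambda$ labels per vertex, and it covers at least
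$$j=\big\lceil |Z'|/c+\theta|E|/2\big\rceil$$
edges. We bound the probability that such a set exists.

Fix $Z'$ with $|Z'|\le j\le|E|$, and let $M$ be the expected number of edges it covers. Label each vertex of $G_0$ by choosing a uniform copy and then a uniform label from that copy's list in $Z'$, or any label if the list is empty. This covers an expected fraction at least $M/(\Lambda^2|E|)$ of the edges of $G_0$. Therefore $M\le\Lambda^2R^{-c}|E|$.

The edges of $G$ are independent. So $Z'$ covers at least $j$ of them with probability at most
$$M^j/j!\le(e\Lambda^2)^{|E|}R^{-cj}\le(e\Lambda^2)^{|E|}R^{-|Z'|-c\theta|E|/2}.$$

There are at most $2^{|E|+|A|+|B|}\le8^{|E|}$ choices for the list sizes. For each, there are at most $R^{|Z'|}$ choices for the labels. The union bound gives a total probability of at most $(8e\Lambda^2R^{-c\theta/2})^{|E|}\le0.05$. ∎

The additive term $\theta|E|$ would be harmful in Theorem 1, because a solution could collect it in every copy of the game. We remove it by ignoring a small fixed set of edges. This set appears only in the analysis.

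**Lemma 4.** *Let $0<\zeta\le1$, and suppose every $Z$ covers at most $|Z|/c+\zeta^2|E|$ edges. Then some $E'\subseteq E$ with $|E'|\ge(1-2\zeta)|E|$ has the property that every $Z$ covers at most $(1+\zeta)|Z|/c$ edges of $E'$.*

*Proof.* Choose $Z_0$ to maximize the number of edges it covers minus $(1+\zeta)|Z_0|/c$. Let $F$ be the set of edges it covers, and put $E'=E\setminus F$. Comparing $Z_0$ with $Z_0\cup Z$ gives the bound for $Z$.

Comparing $Z_0$ with the empty set gives $|Z_0|/c\le|F|/(1+\zeta)$. Hence $|F|\le|F|/(1+\zeta)+\zeta^2|E|$, which implies $|F|\le2\zeta|E|$. ∎

### A.3 Hardness of Multi-task MOMI

Take a set system $(U,\mathcal F)$ with minimum cover size $\tau$, and a game with all left degrees equal to $m$. Write the edges at $v\in A$ as $e=(v,i)$ for $i\in[m]$, and let $w(e)$ be the right endpoint of $e$.

**State space and transitions.** The undirected graph is given by the table. Indices range over $u\in U$, $S\in\mathcal F$, $v\in A$, $w\in B$, $a,b\in[R]$, and $i\in[m]$.

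| Level | State | Neighbors one level down |
|---|---|---|
| 6 | $s(u,e)$, where $e=(v,i)$ | $p(S,v,a)$ for all $S\ni u$ and all $a$ |
| 5 | $p(S,v,a)$ | $p'(S,v,a)$ |
| 4 | $p'(S,v,a)$ | $q(S,v,a)$, and $q_i(S,v,a)$ for all $i$ |
| 3 | $q(S,v,a)$ | $r_i(S,w(e),\pi_e(a))$ for each $e=(v,i)$ |
| 3 | $q_i(S,v,a)$ | $r_i(\star)$ |
| 2 | $r_i(z)$, where $z=(S,w,b)$ or $z=\star$ | $r_i'(z)$ |
| 1 | $r_i'(z)$ | $g_i$ |
| 0 | $g_i$ | none |

The goals are pairwise adjacent. We also add $|\mathcal F||E|$ disjoint *padding paths* on levels $4,3,2,1$. The level-1 state of each is adjacent to every goal.

**Tasks.** Task $i$ is navigation to $g_i$, and $\ell=4$.

A state with subscript $i$ has *color* $i$. An uncolored state's distance to every goal equals its level. A colored state is within distance 4 of every goal. In particular, the tasks are $2^{-6}$-separated. A shortest path from level 6 to $g_i$ descends at every step, and all its colored states have color $i$.

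**Lemma 5.** *If some labeling covers all but $\beta$ edges, then $\mathrm{OPT}\le m+\tau(|A|+m|B|+\beta)$.*

*Proof.* Let $f$ be the labeling, and write $\Rightarrow$ for an option along a descending path. Add $r_i(\star)\Rightarrow g_i$ for every $i$. For each $S$ in a minimum cover, add:

- $p(S,v,f(v))\Rightarrow q(S,v,f(v))$ for every $v$;
- $r_i(S,w,f(w))\Rightarrow g_i$ for every $w$ and $i$;
- $p(S,v,f(v))\Rightarrow g_i$ for every uncovered edge $(v,i)$.

Only levels 5 and 6 need options to converge in four passes. At level 5, use the four-piece path
$$p\to p'\to q_i\to r_i(\star)\Rightarrow g_i.$$

Now consider a level-6 state with element $u$ and left vertex $v$. Choose $S\ni u$ in the cover and the label $f(v)$. If $(v,i)$ is covered, use $s\to p\Rightarrow q\to r_i\Rightarrow g_i$. Otherwise use $s\to p\Rightarrow g_i$. Thus $L_i\le4$ for every $i$. ∎

**Lemma 6.** *Let $E'\subseteq E$ and $\alpha\ge1$. If every $Z$ covers at most $\alpha|Z|$ edges of $E'$, then $\mathrm{OPT}\ge\tau|E'|/\alpha$.*

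*Proof.* Let $\mathcal O$ be feasible. We may assume $|\mathcal O|<|\mathcal F||E|$, since otherwise the bound holds. Some padding path then contains no initiation state, so Lemma 1 gives $L_i\ge4$ for every $i$. Since $\bar L\le4$, every $L_i$ equals 4.

Apply Lemma 2 with $T=4$. We use the chosen walks to mark pairs $(S,e)$ and to build a set $Z_S$ for each $S\in\mathcal F$. At most one of the following rules applies to each walk.

1. A walk starting at $s(u,e)$ marks $(S,e)$ for one arbitrary $S\ni u$.
2. Suppose a walk starts on level 3, 4 or 5 at a state indexed by $(S,v,a)$, and it contains a colored state. It marks $(S,(v,i))$, where $i$ is the color of its first colored state.
3. The walk $p(S,v,a),p'(S,v,a),q(S,v,a)$ adds $(v,a)$ to $Z_S$.
4. A walk starting at $r_i(S,w,b)$ adds $(w,b)$ to $Z_S$.

Say that $S$ *serves* $e$ if $(S,e)$ is marked or $Z_S$ covers $e$. We claim that the sets serving any edge $e=(v,i)$ cover $U$.

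Fix $u\in U$. There is a six-arc path from $s(u,e)$ to $g_i$ with at most four pieces. Its second state is $p(S,v,a)$ for some $S\ni u$ and some $a$. Each piece with two or more arcs comes from a chosen walk. If such a piece starts at level 6, rule 1 shows that a set containing $u$ serves $e$. If it starts on level 3, 4 or 5 and contains a colored state, rule 2 shows the same.

Otherwise, the only possible pieces with two or more arcs are $p,p',q$ and $r_i,r_i',g_i$. Each saves one step, so both must occur. The path therefore passes through $q(S,v,a)$ and then $r_i(S,w(e),\pi_e(a))$. By rules 3 and 4, $Z_S$ covers $e$. This proves the claim.

Every edge is thus served by at least $\tau$ sets. Summing over $E'$ gives
$$\tau|E'|\le\#\{\text{marked pairs}\}+\alpha\sum_S|Z_S|\le\alpha|\mathcal O|.\qquad∎$$

*Proof of Theorem 1.* For part 1, fix a small $\zeta>0$ and set
$$c=1-\zeta,\qquad\theta=\zeta^2,\qquad D=\lceil m/\zeta\rceil,\qquad\eta=\zeta/(10m).$$
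Apply Fact A with $R$ large enough, followed by Lemma 3. Apply Fact C to the same formula, padded so that $\nu\ge(R|E|)^{1/\zeta}$. The graph has $n=O(\nu R|E|)$ states, so $\ln n\le(1+\zeta)\ln\nu+O(1)$.

Suppose the formula is satisfiable. We have $m\le m|B|\le\zeta|A|$, and with probability at least $0.9$ we may take $\beta\le\zeta|A|$. Lemma 5 gives
$$\mathrm{OPT}\le(1+3\zeta)\,\kappa|A|.$$
If the formula is unsatisfiable, then with probability at least $0.9$, Lemmas 4 and 6 give
$$\mathrm{OPT}\ge\frac{c(1-\zeta)(1-2\zeta)}{1+\zeta}\;\kappa|A|\,m\ln\nu.$$
For small $\zeta$ and large $N$, the ratio of these bounds exceeds $(1-\delta)m\ln n$. An approximation within that factor would put 3SAT in BPP.

For part 2, set $n=2^{\lceil\log N\rceil^C}$ with $C=\lceil2/\sigma\rceil$, and let $m=m(n)$. Take $\zeta=1/4$, $c=c_0$ and $\eta=0$, with $\theta$ and $D$ as above. Fact B with $t=O(\log(2m))$ meets the requirement of Lemma 3, and
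$$R|E|\le N^{O(\log(2m))}=n^{o(1)}.$$

Pad the input to Fact C so that $n^{\Omega(1)}\le\nu\le\sqrt n$. Add states adjacent to all goals until there are exactly $n$ states. The same two bounds give a gap of $\Omega(m\log n)$, and the reduction takes quasi-polynomial time. ∎

### A.4 Hardness of Multi-task MIMO

Apply Fact B and Lemma 3 with $D=1$, $\theta=1/4$ and $c=c_0$. Split each right vertex of degree $d$ into $\lceil d/m\rceil$ vertices of degree at most $m$. Now $|B|\le2|A|$.

Splitting preserves value 1. It also preserves part 2 of Lemma 3, because merging the copies cannot increase $|Z|$ or uncover an edge.

By Kőnig's edge-coloring theorem, we can color the edges with $m$ colors so that each color class is a matching. Each class has exactly $|A|$ edges. Put $h=\lfloor c_0m/12\rfloor$, and assume $h\ge1$.

**State space.** There is a common goal $g$, and there are stages $t=1,\dots,h$. Each stage has an *entry* $s_{t,e}$ for every edge $e$. It also has a *corridor* for every (vertex, label) pair, which is a directed path of $h$ arcs. Put $s_{h+1,e}=g$.

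**Actions and transitions.** The *tube* of an edge $e$ from $v$ to $w$ consists of its entries, all corridors of $v$ and $w$, and the following *private arcs* in each stage $t$:

- from $s_{t,e}$ to the start of each corridor $(v,a)$;
- from the end of corridor $(v,a)$ to the start of corridor $(w,\pi_e(a))$;
- from the end of each corridor $(w,b)$ to $g$;
- a *restart* arc from every corridor state of $v$ and $w$ to $s_{t+1,e}$.

Private arcs of different tubes are distinct actions, even when they are parallel. Tubes of the same color meet only at $g$.

**Rewards.** Task $i$ *owns* all arcs in tubes of color $i$. It also owns a new arc to $g$ from each non-goal state outside those tubes. The graph is acyclic, so we can choose an integer function $\Phi$ that decreases strictly along arcs and has $\Phi(g)=0$. In task $i$, an owned arc $s\to s'$ pays $\Phi(s)-\Phi(s')$, and all other arcs pay zero. Set $\gamma=1$.

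Every non-goal state has an owned outgoing arc. Hence $V_i^*=\Phi$, the optimal arcs are exactly the owned arcs, and each task is 1-separated. Set $k=3h|A|$ and $\epsilon=(mh)^{-h}$.

**Lemma 7.** *If the game has value 1, then some $k$ options give $\bar L\le6$. If every $Z$ covers at most $|Z|/c_0+|E|/4$ edges, then any $k$ options give $\bar L\ge h/2$.*

*Proof.* Given a labeling that covers every edge, add an option along the corridor of each chosen pair in each stage. This uses $h(|A|+|B|)\le k$ options. In the task of its color, an entry reaches $g$ using three private arcs and two options. Any other state of the tube needs at most one extra restart arc. States outside the task's tubes need one arc. Thus every $L_i\le6$.

For the second claim, apply Lemma 2 with $T=h$. A chosen walk containing a private arc *marks* the tube of its first private arc. A walk that has no private arc and starts in a corridor adds that corridor's pair to $Z$. The number of edges that are covered by $Z$ or have a marked tube is at most
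$$k/c_0+|E|/4\le|E|/2.$$
So at least half of the colors $i$ have an edge $e$ with neither property.

Suppose $L_i<h$ for such a color. Then $s_{1,e}$ has an optimal path to $g$ with fewer than $h$ pieces. This path stays in the tube of $e$. The tube is unmarked, so each private arc on the path is a piece by itself.

If the path visits all $h$ entries, it has at least $h$ pieces. Otherwise, in some stage it traverses the whole of two corridors $(v,a)$ and $(w,\pi_e(a))$. Since $Z$ does not cover $e$, one of these pairs is not in $Z$. The $h$ arcs of that corridor are then separate pieces. Both cases give a contradiction, so $L_i\ge h$ for at least half of the tasks. ∎

*Proof of Theorem 2.* Choose $n$ and $m=m(n)$ as in part 2 of Theorem 1. Note that $\log^*n=\log^*N+O(1)$.

If $m\ge\log^*n$, use the construction above. It has $N^{O(\log m)}\le n$ states. With probability at least $0.9$, Lemma 7 gives a gap of $h/12=\Omega(m)$.

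If $m<\log^*n$, use the graph of Fact D with its sink as the goal. Pay 1 for entering the goal, set $\gamma=\epsilon=1$, and take $m$ copies of this separated task. Any center set of finite radius contains the sink, so set $k=\kappa-1$. By Lemma 1, the optimum is at most 2 in the satisfiable case and at least $\log^*n-O(1)$ otherwise.

In either case, pad the instance to $n$ states with states whose only arc leads to the goal and pays 1. The gap is $\Omega(\max\{m,\log^*n\})=\Omega(m+\log^*n)$, and the reduction takes quasi-polynomial time. ∎
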